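# A SHORT PROOF OF THE OPTIMALITY CONDITIONS FOR QUADRATIC PROGRAMMING

Claude

*Autonomous unpublished manuscript*

We give a short proof of Majthay's characterization of the local minimum points of the finite-dimensional, possibly nonconvex problem

$$\text{minimize } p^{\mathrm T}x+\tfrac12x^{\mathrm T}Qx \quad\text{subject to}\quad Hx\ge h .$$

Sufficiency is proved without any theorem on polyhedra and without estimating the quadratic term. Necessity uses only Farkas' lemma.

## Introduction

A feasible point of a quadratic program is a local minimum point exactly when it satisfies the Kuhn–Tucker conditions and the quadratic form is nonnegative on the critical cone. This cone consists of the feasible directions orthogonal to the gradient $c$ of the objective function at the point. Necessity is a special case of a theorem of McCormick [13], and the substance of the result is sufficiency.

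The result is due to Majthay [12] and Contesse [5]. The argument in [12] needs a repair, because its Lemma 1 concerns an unrestricted limit but is applied to a limit along a single sequence. Borwein [3] extended the result to more general convex constraints, and Cui, Chang, Hong and Pang [6] extended it to piecewise linear-quadratic objective functions.

The complete routes to sufficiency known to us are of two kinds.

(i) Each feasible direction is split as $w=a+b$, with $a$ in the critical cone and $\|b\|\le M\,c^{\mathrm T}w$ for a constant $M$. The splitting comes from the finite generation of polyhedral cones (compare [5] and [10, Chapter 3]) or from Hoffman's error bound [9] (compare [2, Section 3.4]). The quadratic terms involving $b$ are then estimated, and a neighborhood is chosen in which the linear term dominates them.

(ii) The face exposed by $c$ is shown to be *identifiable*: it contains all nearby points that are almost stationary (see [4] and [7, Example 4.3]). One may then apply a theorem of Lewis and Tian [11, Corollary 2.7], by which local minimality at a point of zero slope can be tested on an identifiable set. That theorem rests on a linear growth estimate, derived from Ekeland's variational principle.

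Each route first proves a uniform estimate, for which it needs a substantial auxiliary theorem. In this note we dispense with both the estimate and the auxiliary theorem. We minimize over shrinking balls, keep infinitely many minimizers with a common sign pattern, and use one of these minimizers as a test direction at all the others. This forces it into the critical cone, where the hypothesis applies directly. The argument is indirect and gives no explicit radius of minimality.

The reduction to the critical cone is closest in spirit to route (ii). Two of our devices are classical. Blum and Oettli [1] minimized over expanding balls, and moved the minimizers back along a limiting direction, to prove the existence theorem of quadratic programming. Subtracting a vector with conforming signs is familiar from the theory of elementary vectors [14]. The step that we have not seen elsewhere is the use of a minimizer itself as the fixed direction.

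## Quadratic programming

We keep the notation of [12]. The data are a real $m\times n$ matrix $H$ with rows $H_i$, a real symmetric $n\times n$ matrix $Q$, and vectors $h\in\mathbb R^m$ and $p\in\mathbb R^n$. Put

$$\mathcal H=\{x\mid Hx\ge h\},\qquad q(x)=p^{\mathrm T}x+\tfrac12x^{\mathrm T}Qx .$$

Fix $x^*\in\mathcal H$ and let $I^*=\{i\mid H_ix^*=h_i\}$. The norm is Euclidean.

**Theorem** (Majthay, Contesse). *The point $x^*$ is a local minimum point of the problem*

$$\min\{q(x)\mid x\in\mathcal H\} \tag{1}$$

*if and only if some $u^*\in\mathbb R^m$ has the following two properties. First,*

$$p+Qx^*=H^{\mathrm T}u^*,\qquad u^*\ge0,\qquad (Hx^*-h)^{\mathrm T}u^*=0. \tag{2}$$

*Second, with $J^*=\{i\mid u_i^*>0\}$, every solution $w\in\mathbb R^n$ of*

$$H_iw=0\quad(i\in J^*),\qquad H_iw\ge0\quad(i\in I^*\setminus J^*) \tag{3}$$

*satisfies*

$$w^{\mathrm T}Qw\ge0. \tag{4}$$

**Proof.** Write $c=p+Qx^*$ and

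$$K=\{w\mid H_iw\ge0\text{ for all }i\in I^*\},$$

$$f(w)=q(x^*+w)-q(x^*)=c^{\mathrm T}w+\tfrac12w^{\mathrm T}Qw .$$

The constraints outside $I^*$ hold strictly near $x^*$. Hence $x^*$ is a local minimum point if and only if $f(w)\ge0$ for all $w\in K$ near $0$.

If $u^*$ satisfies (2), then $J^*\subseteq I^*$ and $c^{\mathrm T}w=\sum_{i\in J^*}u_i^*H_iw$. On $K$ every term of this sum is nonnegative. So, whenever (2) holds,

$$c^{\mathrm T}w\ge0\ \text{ on }K,\quad\text{and the solutions of (3) are the vectors } w\in K\text{ with }c^{\mathrm T}w=0. \tag{5}$$

*Necessity.* Let $x^*$ be a local minimum point and let $w\in K$. For all small $t>0$,

$$0\le f(tw)/t=c^{\mathrm T}w+\tfrac12t\,w^{\mathrm T}Qw .$$

Thus $c^{\mathrm T}w\ge0$, and if $c^{\mathrm T}w=0$ then $w^{\mathrm T}Qw\ge0$.

Farkas' lemma [8] states that if $c^{\mathrm T}w\ge0$ for all solutions of the finite system $H_iw\ge0$ $(i\in I^*)$, then $c^{\mathrm T}=\sum_{i\in I^*}u_i^*H_i$ for some numbers $u_i^*\ge0$. Setting $u_i^*=0$ for $i\notin I^*$, we obtain (2). By (5), every solution of (3) then satisfies (4).

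*Sufficiency.* Let $u^*$ have the two properties, and suppose that $x^*$ is not a local minimum point. For $k=1,2,\dots$, let $w_k$ minimize $f$ on the nonempty compact set

$$K_k=\{w\in K\mid \|w\|\le 1/k\}.$$

Then $f(w_k)<0$ for every $k$, and $w_k\to0$.

Each of the $n+m$ components of $(w_k,Hw_k)$ is positive, negative or zero. There are finitely many such sign patterns, so one pattern occurs for all $k$ in an infinite set $N$. Fix $l\in N$ and put $d=w_l$.

Let $k\in N$. Since $(d,Hd)$ and $(w_k,Hw_k)$ have the same sign pattern, for all small $t>0$ each component of $(w_k,Hw_k)-t(d,Hd)$ lies between $0$ and the corresponding component of $(w_k,Hw_k)$. Hence $w_k-td$ belongs to $K$ and is no longer than $w_k$, so it belongs to $K_k$. As $w_k$ minimizes $f$ on $K_k$, the derivative of $f$ at $w_k$ in the direction $-d$ is nonnegative, that is,

$$(c+Qw_k)^{\mathrm T}d\le0 .$$

Letting $k\to\infty$ in $N$, with $d$ fixed, gives $c^{\mathrm T}d\le0$. Since $d\in K$, it follows from (5) that $c^{\mathrm T}d=0$ and that $d$ solves (3). Now (4) yields

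$$f(d)=\tfrac12d^{\mathrm T}Qd\ge0,$$

contrary to $f(d)=f(w_l)<0$. ∎

The version for nonnegative variables, also stated in [12], follows by substitution. Let $A$ be a real $r\times n$ matrix with rows $A_i$, and let $b\in\mathbb R^r$.

**Corollary.** *A point $x^*$ of the set $\{x\mid Ax\ge b,\ x\ge0\}$ is a local minimum point of $q$ on this set if and only if there are nonnegative vectors $y^*,u^*,v^*$ with*

$$u^*=p+Qx^*-A^{\mathrm T}y^*,\qquad v^*=Ax^*-b,\qquad (u^*)^{\mathrm T}x^*+(v^*)^{\mathrm T}y^*=0,$$

*for which $w^{\mathrm T}Qw\ge0$ holds at every solution $w$ of the system*

$$\begin{aligned}
A_iw&=0\quad(y_i^*>0), &\qquad A_iw&\ge0\quad(y_i^*=v_i^*=0),\\
w_j&=0\quad(u_j^*>0), & w_j&\ge0\quad(u_j^*=x_j^*=0).
\end{aligned}$$

**Proof.** Apply the Theorem with

$$H=\begin{pmatrix}A\\ E\end{pmatrix},\qquad h=\begin{pmatrix}b\\0\end{pmatrix},$$

where $E$ is the $n\times n$ identity matrix, and call the two blocks of the multiplier $y^*$ and $u^*$. ∎
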